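\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[square]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\renewcommand{\epsilon}{\varepsilon}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\DeclareMathOperator{\pick}{pick}

\title{From Perfect to Approximate Clones:\\
Weak Independence on Any Finite Pool of Candidates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A voting rule is weakly independent of approximate clones if, whenever almost all voters rank two candidates next to each other, one of the two can withdraw without affecting the result. Delemazure (2026) showed that IRV, Ranked Pairs and Schulze fail this axiom with four candidates, and asked whether any sensible rule satisfies it.

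We give a positive answer for every finite pool of candidates. For a pool of $m$ numbered candidates and $0<\epsilon<1$, we construct a rounding that changes at most a fraction $\epsilon$ of the ballots. After this rounding, \emph{every} clone-independent rule becomes weakly independent of approximate clones that are separated by at most a fraction $\alpha=\epsilon m^{-5m}$ of the voters. This holds on all profiles, for any number of voters, and for clone sets of any size. The rounding uses the numbering of the candidates, so it need not preserve neutrality. For $\epsilon<1/m$, we obtain a weakly independent rule that is anonymous, resolute and Pareto efficient, follows the majority between two candidates, and elects every Condorcet winner whose margins exceed a fraction $2\epsilon$ of the electorate. Some margin is necessary: with at least four candidates, no Condorcet rule is weakly independent for any $\alpha>0$.
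\end{abstract}

\tableofcontents

\section{Introduction}

Similar candidates can harm each other by running in the same election. The standard protection against this is \emph{independence of clones} \citep{tideman1987}: if all voters rank some candidates consecutively, then keeping only one of them should not affect the result. Instant Runoff Voting (IRV), Schulze's rule and a version of Ranked Pairs offer this protection. However, the axiom says nothing once a single voter places another candidate between the clones, and in a large election some voter usually does.

\citet{delemazure2026} therefore studied \emph{$\alpha$-deletion clones}, which are pairs of candidates that are adjacent on all but a fraction $\alpha$ of the ballots. He proved that no rule extending majority voting can allow \emph{each} of two such candidates to withdraw without effect. This leaves \emph{weak} independence, which asks that \emph{one} of them can. The weak axiom still excludes a mutual spoiler effect, where either candidate would win alone and both lose together. Yet with four candidates, the three rules above fail it for every $\alpha>0$. Delemazure asked whether any sensible rule does better, and observed that his results put the relevance of the classical axiom in doubt.

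We show that independence of perfect clones is enough, once the rule is allowed to treat close elections differently. On any finite pool of candidates, one preprocessing of the ballots makes all clone-independent rules weakly independent of approximate clones. It changes the outcome only when a small fraction of the voters could have changed it themselves.

\subsection{Our contributions}

We fix a pool of $m$ potential candidates, any subset of which may run. The number $n$ of voters is arbitrary. Section~\ref{sec:prelim} gives the definitions.

In Section~\ref{sec:round}, we prove our main result (Theorem~\ref{thm:round}). For $0<\epsilon<1$ and $\alpha=\epsilon m^{-5m}$, there is a rounding of profiles that changes at most $\epsilon n$ ballots, makes every $\alpha$-deletion clone set perfect, and \emph{commutes} with the withdrawal of all but one suitably chosen member of any such set. The last property is the difficult one. A withdrawal changes which other candidates look like clones, and the rounded profile must nevertheless stay exactly the same on the remaining candidates.

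In Section~\ref{sec:indep}, we deduce that every clone-independent rule becomes weakly independent of $\alpha$-deletion clone sets after rounding. Among neutral rules, only the clone-independent ones admit such a repair for every $\epsilon$ (Theorem~\ref{thm:main}). From Schulze's rule, we obtain a weakly independent rule that is anonymous, resolute, Pareto efficient, and Condorcet-consistent up to a small margin (Corollary~\ref{cor:rule}). This answers Delemazure's question for every $m$, both for deletion clones and for his swap clones. We then show that the margin cannot be removed: with four candidates, every Condorcet rule fails weak independence, even if it is irresolute and neither anonymous nor neutral (Theorem~\ref{thm:condorcet}).

The construction has two costs. It relies on a numbering of the pool that is fixed in advance, so it need not preserve neutrality. Also, the tolerance $\alpha$ decreases quickly with $m$. Every rounding with our properties needs $\alpha=O(\epsilon/m)$ when $\epsilon<1/4$ (Proposition~\ref{prop:lower}), but we do not determine the best rate.

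\subsection{Related Work}

The closest work is that of \citet{delemazure2026}. His positive results concern three candidates, or profiles with a small Smith set. Ours hold on all profiles over the pool, and Theorem~\ref{thm:condorcet} extends his counterexample for Ranked Pairs and Schulze to all Condorcet rules. The problem of finding imperfect clones in a profile was studied by \citet{janeczko2024} and \citet{faliszewski2025}. Our $\alpha$-deletion clone sets are the \emph{independent clones} of the latter paper.

\citet{elkind2012} described the structure of perfect clone sets, and the closure properties in Lemma~\ref{lem:blocks} are elementary facts from that theory. \citet{berker2025} used this structure to turn any neutral rule into a composition-consistent, and hence clone-independent, one. Their transformation only reacts to perfect clones. Ours can be applied on top of it.

Another line of work makes a numerical output vary little when similar alternatives are added or the input is perturbed. Examples include clone-consistent continuous ratings \citep{camps2012}, reward functions \citep{procaccia2025}, and weights in metric spaces \citep{berriaud2025,berriaud2026}. Continuity does not give weak independence, since an arbitrarily small change of scores can change the winner. On the negative side, \citet{dutta2001} proved impossibility theorems for rules that are stable under the withdrawal of any losing candidate, and \citet{holliday2026} proved one that combines independence of perfect clones with Condorcet consistency, positive involvement and resolvability.

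Our proof uses two classical ideas: monotone iteration of best responses \citep{topkis1979}, and the diamond lemma of \citet{newman1942}.

\section{Preliminaries}\label{sec:prelim}

Let $C=\{1,\dots,m\}$, with $m\ge2$, be the pool of candidates. The symbols $<$, $\min$ and $\max$ compare candidates by their numbers. A \emph{profile} $P=(\succ_1,\dots,\succ_n)$ on a non-empty set $S\subseteq C$ consists of $n\ge1$ rankings of $S$, called ballots. We write $P|_T$ for its restriction to $T\subseteq S$, and $P_{-x}$ for its restriction to $S\setminus\{x\}$. For $x\in X\subseteq S$, let
\[
S[X\to x]=(S\setminus X)\cup\{x\}.
\]

A \emph{voting rule} $f$ maps each profile on each $S$ to a non-empty subset of $S$. It is \emph{resolute} if it always selects one candidate, \emph{anonymous} if it is invariant under permutations of the voters, and \emph{neutral} if it commutes with renaming the candidates. It is \emph{Pareto efficient} if it never selects a candidate to whom all voters prefer one and the same other candidate. The margin $M_{x,y}$ is the number of voters who prefer $x$ to $y$ minus the number who prefer $y$ to $x$. A \emph{Condorcet rule} selects $\{x\}$ whenever $M_{x,y}>0$ for all $y\ne x$.

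An \emph{interval} of a ranking is a non-empty set of consecutively ranked candidates.

\begin{definition}
A non-empty set $X\subseteq S$ is an \emph{$\alpha$-deletion clone set} of a profile $P$ on $S$ if it is an interval of all but at most $\alpha n$ ballots. It is a \emph{perfect} clone set if this holds with $\alpha=0$, and it is \emph{non-trivial} if $1<|X|<|S|$.
\end{definition}

We say that $x\in X$ \emph{can stand for} $X$ in $P$ under $f$ if the profile $P'=P|_{S[X\to x]}$ satisfies
\[
f(P')\setminus X=f(P)\setminus X
\qquad\text{and}\qquad
x\in f(P')\iff f(P)\cap X\neq\emptyset .
\]

\begin{definition}
A rule is \emph{independent of clones} if, in every profile, every member of every perfect clone set can stand for that set. It is \emph{weakly independent of $\alpha$-deletion clone sets} if, in every profile, every $\alpha$-deletion clone set has a member that can stand for it.
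\end{definition}

Restricted to sets of size two, the second axiom is \emph{weak independence of $\alpha$-deletion clones} \citep[Definition~4.3]{delemazure2026}. That paper also considers \emph{$\beta$-swap clones}, which are pairs with on average at most $\beta$ candidates ranked between them. Such pairs are $\beta$-deletion clones. Thus, positive results carry over from deletion clones to swap clones, and negative results carry over in the other direction.

IRV \citep{tideman1987}, Ranked Pairs with the tie-breaking of \citet{zavist1989}, and Schulze's rule \citep{schulze2011} are independent of clones. We only need the definition of the last one. The strength of a path of candidates is its smallest margin, and $x$ is a \emph{Schulze winner} if, for every $y\ne x$, the strongest path from $x$ to $y$ is at least as strong as the strongest path from $y$ to $x$. This is an anonymous Condorcet rule.

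\section{Rounding Approximate Clones}\label{sec:round}

This section proves the following theorem, which does not refer to any voting rule.

\begin{theorem}\label{thm:round}
Let $0<\epsilon<1$ and $\alpha=\epsilon m^{-5m}$. To every profile $P$ on a set $S\subseteq C$, one can associate a map $\rho_P$ from rankings of $S$ to rankings of $S$, which depends only on the frequencies of the ballots in $P$ and has the following properties.
\begin{enumerate}
\item[(a)] The profile $R(P)=(\rho_P(\succ_1),\dots,\rho_P(\succ_n))$ differs from $P$ in at most $\epsilon n$ ballots. If $P$ has no non-trivial $\epsilon$-deletion clone set, and in particular if $|S|\le2$, then $\rho_P$ is the identity.
\item[(b)] Every $\alpha$-deletion clone set of $P$ is an interval of $\rho_P(\succ)$, for every ranking $\succ$ of $S$.
\item[(c)] Every $\alpha$-deletion clone set $X$ of $P$ has a member $x$ such that, for $T=S[X\to x]$ and every ranking $\succ$ of $S$,
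\[
\rho_P(\succ)|_T=\rho_{P|_T}({\succ}|_T).
\]
In particular, $R(P)|_T=R(P|_T)$.
\end{enumerate}
\end{theorem}

A natural attempt is to move the members of each approximate clone set next to the one with the smallest number. The next example shows why this fails.

\begin{example}\label{ex:path}
For large $k$, consider the profile
\[
k+1:\ a\succ b\succ c\qquad k:\ c\succ b\succ a\qquad 1:\ b\succ c\succ a\qquad 1:\ c\succ a\succ b.
\]
Both $\{a,b\}$ and $\{b,c\}$ are $\alpha$-deletion clones, so each ballot must be rounded to $a\succ b\succ c$ or to its reverse. Profiles on two candidates are left unchanged. Hence, by (c) for $\{a,b\}$, the direction is given either by the comparison of $b$ and $c$ on all ballots, or by that of $a$ and $c$. By (c) for $\{b,c\}$, it is given either by $a$ and $b$, or by $a$ and $c$. The three comparisons split the voters differently. So the member that withdraws from each pair must be $b$, whatever its number.
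\end{example}

We must therefore detect whether a candidate lies inside such a line. This requires a threshold, and the test for one pair may depend on who is kept in another pair, and conversely. To make these choices consistent, we let the thresholds \emph{increase with the numbers of the candidates present}. Every set starts with its smallest member as representative. Replacing a representative by a larger one then only makes other replacements easier, and the process reaches a fixed point.

\subsection{Blocks and contractions}

Fix a profile $P$. All sets below are non-empty subsets of its candidate set. Let
\[
\gamma_k=\epsilon m^{-5k},\qquad \eta_k=m^4\gamma_k,\qquad \Sigma(S)=\sum_{x\in S}x .
\]
Note that $1\le\Sigma(S)\le m^2$, and that $\gamma_k+\eta_k\le\gamma_{k-1}<1$ for $k\ge1$.

\begin{definition}
Let $|S|=k$. A subset of $S$ is \emph{tight} in $S$ if it is a $\gamma_k\Sigma(S)$-deletion clone set of $P|_S$. A ranking of $S$ is \emph{admissible} if all tight sets are intervals of it. A \emph{block} of $S$ is a set that is an interval of every admissible ranking. A \emph{link} is an inclusion-minimal block among those with at least two members.
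\end{definition}

In particular, tight sets are blocks, and blocks of size two are links.

\begin{lemma}\label{lem:blocks}
If $|S|=k$, all but at most $\eta_kn$ ballots of $P|_S$ are admissible. The union of two intersecting blocks is a block. Two distinct links that intersect both have size two. No candidate belongs to three links, and no three links form a triangle.
\end{lemma}

\begin{proof}
A tight set fails to be an interval on at most $m^2\gamma_kn\le n/2$ ballots, and a ballot has at most $m^2/2$ intervals of size at least two. So at most $m^2$ sets of size at least two are tight, and a union bound gives the first claim. In particular, an admissible ranking exists.

If two intervals $X$ and $Y$ intersect, then $X\cup Y$ and $X\cap Y$ are intervals. If neither contains the other, so are $X\setminus Y$ and $Y\setminus X$. The same therefore holds for blocks. For distinct intersecting links, minimality forces $X\cap Y$, $X\setminus Y$ and $Y\setminus X$ to be singletons. The last claim holds because links of size two are adjacent pairs in an admissible ranking.
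\end{proof}

To \emph{contract} a block $Y$ to $z\in Y$ is to pass from $S$ to $S[Y\to z]$, mapping $Y$ to $z$ and fixing the other candidates. We write $\bar X$ for the image of a set $X$ in the contracted set under consideration.

A bijection $\varphi:S\to S'$ is \emph{close} if, for all but at most $\gamma_{|S|}n$ voters $i$, we have $u\succ_i v\iff\varphi(u)\succ_i\varphi(v)$ for all $u,v\in S$. It is a \emph{promotion} if it is close and $\varphi(u)\ge u$ for all $u\in S$.

\begin{lemma}\label{lem:close}
\begin{enumerate}
\item[(a)] Contracting a block maps blocks to blocks.
\item[(b)] A close bijection $\varphi:S\to S'$ with $\Sigma(S)<\Sigma(S')$ maps blocks to blocks. So does every promotion.
\item[(c)] Let $\varphi:S\to S'$ be close, and let $Y$ and $\varphi(Y)$ be blocks of $S$ and $S'$. For all $z\in Y$ and $z'\in\varphi(Y)$, the bijection $S[Y\to z]\to S'[\varphi(Y)\to z']$ that maps $z$ to $z'$ and otherwise agrees with $\varphi$ is close.
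\end{enumerate}
\end{lemma}

\begin{proof}
Let $k=|S|$. In (a) and (c), we may assume that the contracted block has at least two members.

(a) The image of a block is an interval in the restriction of every admissible ranking of $S$. Since $\eta_k\le\gamma_{k-1}$, it is tight in the contracted set.

(b) If $X$ is tight in $S$, then $\varphi(X)$ fails to be an interval on at most $(\gamma_k\Sigma(S)+\gamma_k)n\le\gamma_k\Sigma(S')n$ ballots, so it is tight in $S'$. Admissible rankings of $S'$ thus pull back to admissible rankings of $S$, which gives the claim. A promotion either increases $\Sigma$ or is the identity.

(c) The new bijection preserves the order of every voter whose order is preserved by $\varphi$ and whose ballot on $S'$ is admissible. At most $(\gamma_k+\eta_k)n\le\gamma_{k-1}n$ voters remain.
\end{proof}

We often use (c) with $\varphi$ the identity, once or twice. It shows that if we contract the same disjoint blocks in two ways, and the members kept the second time are at least as large, then the natural bijection between the results is a promotion.

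\subsection{Choosing representatives}

For a pair $e$ and a set $I\subseteq e$, let $\pick(e,I)=\max e$ if $\min e\in I$, and $\pick(e,I)=\min e$ otherwise. The set $I$ will contain the members that lie inside a line, like $b$ in Example~\ref{ex:path}. The function $\pick$ is non-decreasing in $I$. Moreover,
\begin{equation}\label{eq:pick}
\text{if $e=\{x,y\}$ and $y\in I$, then either $\pick(e,I)=x$, or $\pick(e,I)=y>x$ and $x\in I$.}
\end{equation}

\begin{proposition}\label{prop:rep}
For every set $S$, one can choose a \emph{representative} $r_S(X)\in X$ of each block $X$, and a set $I_S(e)\subseteq e$ of \emph{inner} members of each link $e$ of size two, depending only on the ballot frequencies of $P|_S$, such that the following hold. Here $S/Y$ denotes $S[Y\to r_S(Y)]$.
\begin{enumerate}
\item[(R1)] We have $r_S(e)=\pick(e,I_S(e))$. A member of $e$ that belongs to another link is inner. If $e$ is the only link of $S$, then $I_S(e)=\emptyset$.
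\item[(R2)] If $X$ and $Y$ are blocks with $Y\subseteq X$ or $Y\cap X=\emptyset$, then $r_{S/Y}(\bar X)=r_S(X)$.
\item[(R3)] If $Y$ is a block and $y\in e\setminus Y$, then $y\in I_S(e)$ if and only if $y\in I_{S/Y}(\bar e)$.
\item[(R4)] If $\varphi:S\to S'$ is a promotion, then $r_S(X)\le r_{S'}(\varphi(X))$ for every block $X$, and $\varphi(I_S(e))\subseteq I_{S'}(\varphi(e))$.
\end{enumerate}
\end{proposition}

\begin{proof}
We use induction on $k=|S|$. The case $k=1$ is trivial, and singletons always represent themselves. Assume that the choices are made and satisfy (R1)--(R4) for all sets with fewer than $k$ members. We carry out Steps 1--3 for every set $S$ of size $k$, and then Step 4.

\medskip\noindent\emph{Step 1: the representatives of links.}
We define a member $r_t(e)$ of each link $e$ of $S$, for $t=0,1,\dots$, and write $S_t^h=S[h\to r_t(h)]$ for a link $h$. If $|e|=2$, let $r_t(e)=\pick(e,I_t(e))$, where
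\begin{align*}
I_0(e)&=\{y\in e: y\text{ belongs to another link}\},\\
I_{t+1}(e)&=I_0(e)\cup\{y\in e: y\in I_{S_t^h}(\bar e)\text{ for some link $h$ with }y\notin h\}.
\end{align*}
If $|e|\ge3$, then $e$ is disjoint from the other links, and we let
\[
r_0(e)=\min e,\qquad
r_{t+1}(e)=\max\bigl(\{\min e\}\cup\{r_{S_t^h}(e):h\ne e\text{ a link}\}\bigr).
\]
These sequences are non-decreasing. This is clear from $t=0$ to $t=1$. If $r_{t-1}(h)\le r_t(h)$ for all $h$, then each $S_{t-1}^h\to S_t^h$ is a promotion, and (R4) gives the next step. The sequences are thus eventually constant, and we let $r_S(e)$ and $I_S(e)$ be their final values. Property (R1) holds by construction.

\medskip\noindent\emph{Step 2: contracting another link.}
We show by induction on $t$ that, for all distinct links $e$ and $g$,
\begin{enumerate}
\item[(i)] if $|e|=2$ and $y\in I_t(e)\setminus g$, then $y\in I_{S/g}(\bar e)$;
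\item[(ii)] if $e\cap g=\emptyset$, then $r_t(e)\le r_{S/g}(e)$.
\end{enumerate}
When $|e|=2$, (ii) follows from (i) and (R1). When $r_t(e)=\min e$, (ii) is trivial. If $y\in I_0(e)\setminus g$, the two links containing $y$ have distinct images of size two in $S/g$, because links form no triangle. Then (R1) gives (i). This settles $t=0$.

For stage $t+1$, it remains to treat the case in which $y\in I_{t+1}(e)$, or the value $r_{t+1}(e)$ with $|e|\ge3$, is obtained from $T=S_t^h$ for some link $h\ne e$. We treat both at once. For a set $U$ obtained from $S$ by contracting $g$, $h$ or both, define $\nu(U)$ as follows. In case (i), it is $1$ if $y\in I_U(\bar e)$ and $0$ otherwise. In case (ii), it is $r_U(e)$. We must prove that
\[
\nu(T)\le\nu(S/g).
\]
In case (i) we have $y\notin g\cup h$, and in case (ii) the link $e$ is disjoint from $g\cup h$. So (R3), respectively (R2), for smaller sets gives
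\begin{equation}\label{eq:nu}
\nu(T)=\nu(T/\bar g)\qquad\text{and}\qquad \nu(S/g)=\nu((S/g)/\bar h).
\end{equation}
Each promotion below maps the image of $e$ to the image of $e$, and fixes $y$ in case (i). By (R4), it does not decrease $\nu$. There are four cases.

\begin{itemize}
\item \emph{$h=g$.} Then $T\to S/g$ is a promotion.

\item \emph{$h\cap g=\emptyset$.} The definition of $r_{t+1}$ gives $r_T(g)\le r_{t+1}(g)\le r_S(g)$; for $|g|=2$, this is because $I_T(g)\subseteq I_{t+1}(g)$. By (ii) at stage $t$, we have $r_t(h)\le r_{S/g}(h)$. Hence $T/g\to(S/g)/h$ is a promotion, and we conclude by \eqref{eq:nu}.

\item \emph{$g=\{a,b\}$, $h=\{b,c\}$ and $r_t(h)=c$.} Then $T=S\setminus\{b\}$. Since $b\in I_0(g)$, \eqref{eq:pick} gives $r_S(g)\ge a$. Thus $a\mapsto r_S(g)$ defines a promotion $T\to S/g$. It respects the images of $e$ because $b$ lies in no third link, so that $b\notin e$.

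\item \emph{$g=\{a,b\}$, $h=\{b,c\}$ and $r_t(h)=b$.} Then $T=S\setminus\{c\}$, and $c\in I_t(h)$ by \eqref{eq:pick}. By (i) at stage $t$, the candidate $c$ is inner in the link $\bar h=\{r_S(g),c\}$ of $S/g$. Moreover, $I_T(g)\subseteq I_{t+1}(g)$, because $a\notin h$ and $b\in I_0(g)$. These two facts and \eqref{eq:pick} give
\begin{equation}\label{eq:chain}
r_T(g)\le r_S(g)\le r_{S/g}(\bar h).
\end{equation}
Both $T/g$ and $(S/g)/\bar h$ arise from $S$ by contracting the block $\{a,b,c\}$. So $T/g\to(S/g)/\bar h$ is a promotion, and we conclude by \eqref{eq:nu}.
\end{itemize}

This proves (i) and (ii). For the final values of the sequences, the converse implication and the reverse inequality hold by Step 1. We thus have (R3) when $Y$ is a link, and (R2) when $X$ and $Y$ are disjoint links.

\medskip\noindent\emph{Step 3: the other blocks.}
Any two distinct links $g$ and $h$ satisfy
\begin{equation}\label{eq:commute}
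(S/g)/\bar h=(S/h)/\bar g.
\end{equation}
For disjoint links, this follows from Step 2. Otherwise, let $g=\{a,b\}$ and $h=\{b,c\}$, and take $t$ large in the last two cases above, so that $T=S/h$. In both cases $r_{S/h}(\bar g)\le r_{S/g}(\bar h)$: by (R4) for the promotion $T\to S/g$ if $r_S(h)=c$, and by \eqref{eq:chain} if $r_S(h)=b$. Equality follows by symmetry.

Let $X$ be a block with $|X|\ge2$, and choose a link $g\subseteq X$. Set $r_S(X)=r_{S/g}(\bar X)$, which agrees with Step 1 if $X=g$. Let $h\ne g$ be a link that is contained in $X$ or disjoint from it, and let $U$ be the set in \eqref{eq:commute}. By (R2) for smaller sets,
\[
r_{S/g}(\bar X)=r_U(\bar X)=r_{S/h}(\bar X).
\]
So $r_S(X)$ does not depend on the choice of $g$, and (R2) holds whenever $Y$ is a link.

For any block $Y$ with $|Y|\ge2$ and any link $g\subseteq Y$, we now have $S/Y=(S/g)/\bar Y$. Properties (R2) and (R3) for $Y$ follow by applying them first to $g$ in $S$, and then to $\bar Y$ in the smaller set $S/g$. They are trivial if $|Y|=1$.

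\medskip\noindent\emph{Step 4: promotions.}
Let $\varphi:S\to S'$ be a promotion between sets of size $k$. We show by induction on $t$ that every link $e$ of $S$ satisfies
\[
\varphi(I_t(e))\subseteq I_{S'}(\varphi(e))\ \text{ if $|e|=2$},
\qquad\text{and}\qquad r_t(e)\le r_{S'}(\varphi(e)).
\]
The inequality is trivial if $r_t(e)=\min e$. If $e=\{x,y\}$ and $r_t(e)=x>y$, it follows from the inclusion: we have $y\in I_t(e)$, so $\varphi(y)$ is inner, and $r_{S'}(\varphi(e))\ge\varphi(x)\ge x$ by \eqref{eq:pick}. For $t=0$, the inclusion follows from Lemma~\ref{lem:close}(b) and (R1).

If the claim holds at stage $t$, then $\varphi$ induces a promotion $S_t^h\to S'/\varphi(h)$ for every link $h$ of $S$, by Lemma~\ref{lem:close}(c). Apply (R4) to these smaller sets, and then (R3) or (R2) to the block $\varphi(h)$ of $S'$. This gives the inclusion at stage $t+1$ when $|e|=2$, and the inequality when $|e|\ge3$.

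We have proved (R4) for links. For any other block $X$ with $|X|\ge2$, take a link $g\subseteq X$. The induced map $S/g\to S'/\varphi(g)$ is a promotion. Applying (R4) to it, and (R2) in $S$ and $S'$, gives $r_S(X)\le r_{S'}(\varphi(X))$.
\end{proof}

From now on, blocks are always contracted to their representatives. By (R2), any two contractions commute. In particular, for intersecting blocks $X$ and $Y$, both orders lead to $S/(X\cup Y)$.

\subsection{Reducing pairwise comparisons}

To round the comparison of two candidates, we will contract as much as possible without merging them, and read the ballot on the two candidates that remain in their place. We first have to show that the order of the contractions is irrelevant.

A \emph{marked set} $(S;u,v)$ is a set with two distinct members $u$ and $v$, its marks. A \emph{move} contracts a link that does not contain both marks, and replaces the marks by their images. By (R2), contracting any block that does not contain both marks amounts to a sequence of moves. A marked set is \emph{final} if no move is possible.

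Contracting a link of size two \emph{drops} the member that is not its representative. We call the link \emph{forced} if this member is inner.

\begin{lemma}\label{lem:forced}
Let $g=\{a,b\}$ and $h=\{b,c\}$ be distinct links of $S$. Then either $S/g=S/h$, or the image of $g\cup h$ is a forced link in both $S/g$ and $S/h$.
\end{lemma}

\begin{proof}
Suppose that $S/g\ne S/h$. The links do not both drop $b$, so by symmetry we may assume that $g$ drops $a$. By \eqref{eq:pick}, we have $a<b$ and $a\in I_S(g)$. By (R3), $a$ is inner in the image of $g\cup h$ in $S/h$.

Let $z$ be the member dropped by $h$. The set $S/(g\cup h)$ is contained in both $S/g$ and $S/h$, so it equals $S\setminus\{a,z\}$. Hence the image of $g\cup h$ drops $a$ in $S/h$, and it drops $z$ in $S/g$. It remains to see that $z$ is inner there. If $z=c$, the argument is symmetric to the one for $a$. If $z=b$, then $a\mapsto b$ defines a promotion $S/h\to S/g$, and (R4) applies.
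\end{proof}

We say that $(A;u,v)$ and $(B;u',v')$ are \emph{matched} if the following hold.
\begin{enumerate}
\item[(M1)] The pairs $e=\{u,v\}$ and $e'=\{u',v'\}$ are links of $A$ and $B$, with $A\setminus e=B\setminus e'$ and $r_A(e)=r_B(e')$.
\item[(M2)] The bijection $\varphi:A\to B$ that maps $u$ to $u'$, maps $v$ to $v'$, and fixes the rest is close.
\item[(M3)] Either $A=B$, or both $e$ and $e'$ are forced.
\end{enumerate}

\begin{lemma}\label{lem:matched}
From two matched marked sets, one can reach a common marked set by moves.
\end{lemma}

\begin{proof}
We use induction on $|A|$. If $A=B$, then $\varphi$ is the identity or exchanges the marks. An exchange preserves the order of no voter, so it is not close. The two marked sets are therefore equal.

Otherwise, $e$ and $e'$ drop different candidates. Thus $\Sigma(A)\ne\Sigma(B)$, and by symmetry we may assume that $\Sigma(A)<\Sigma(B)$. As $e$ is forced, (R1) gives another link $g$ of $A$, which does not contain $e$ by minimality. By Lemma~\ref{lem:close}(b), $g'=\varphi(g)$ is a block of $B$, and it does not contain $e'$. So $A/g$ and $B/g'$ can be reached by moves. It suffices to show that they are matched. The bijection between them is close by Lemma~\ref{lem:close}(c). Let $D=A/e=B/e'$.

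If $g\cap e=\emptyset$, then $g'=g$, and $r_A(g)=r_D(g)=r_B(g)$ by (R2). The links $e$ and $e'$ keep their representatives and their inner members, by (R2) and (R3). Hence (M1)--(M3) still hold.

Otherwise, $g$ consists of one mark and one unmarked candidate $z$, and $g'$ consists of the corresponding mark and $z$. The blocks $e\cup g$ and $e'\cup g'$ have the same image $d=\{r_A(e),z\}$ in $D$. By (R2), the marked links of $A/g$ and $B/g'$ both have representative $r_D(d)$, and their complements are both $D\setminus d$. This gives (M1) and (M2). By Lemma~\ref{lem:forced} in $A$, either $A/g=D$, or both $d$ and the marked link of $A/g$ are forced. In the first case, that marked link is $d$ itself. The same holds for $B/g'$. So either $A/g=D=B/g'$, or all three links are forced. This gives (M3).
\end{proof}

\begin{proposition}\label{prop:final}
All maximal sequences of moves from a marked set $(S;u,v)$ end in the same final marked set, which we denote by $N(S;u,v)$.
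\end{proposition}

\begin{proof}
Moves decrease the size of the set. By induction on this size, it suffices to show that the results of two first moves, along distinct links $g$ and $h$, lead to a common marked set. If $g$ and $h$ are disjoint, or if $g\cup h$ does not contain both marks, we contract the image of the other link and use commutation.

Otherwise, $g=\{a,b\}$, $h=\{b,c\}$, and the marks are $a$ and $c$, say in this order. The two results are $(S/g;r_S(g),c)$ and $(S/h;a,r_S(h))$. They satisfy (M1) by (R2), and (M3) by Lemma~\ref{lem:forced}. In an admissible ranking of $S$, the candidates $a,b,c$ are consecutive with $b$ in the middle. The bijection in (M2) preserves the order of every such ballot, so it is close by Lemma~\ref{lem:blocks}. Lemma~\ref{lem:matched} completes the proof.
\end{proof}

\subsection{The rounding}

\begin{proof}[Proof of Theorem~\ref{thm:round}]
Let $\succ$ be a ranking of $S$. For distinct $u,v\in S$, let $u^*$ and $v^*$ be the first and second marks of $N(S;u,v)$, and define
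\[
u\succ^* v\iff u^*\succ v^*.
\]
Exchanging $u$ and $v$ exchanges $u^*$ and $v^*$, so exactly one of $u\succ^*v$ and $v\succ^*u$ holds. By Proposition~\ref{prop:final}, for every block $X$ that does not contain both $u$ and $v$,
\begin{equation}\label{eq:key}
N(S;u,v)=N(S/X;\bar u,\bar v).
\end{equation}

We show by induction on $|S|$ that no three candidates $u,v,w$ form a cycle of $\succ^*$. If some link contains at most one of them, we contract it and use \eqref{eq:key} and induction. If some link contains exactly two of them, say $u$ and $v$, then $N(S;u,w)=N(S;v,w)$, which excludes a cycle. If every link contains all three, no move is possible for any two of them, and $\succ^*$ agrees with $\succ$ on them. Thus $\succ^*$ is a ranking, and we set $\rho_P(\succ)={\succ^*}$. The construction uses only the ballot frequencies. For $T\subseteq S$, the marked sets $N(T;\cdot,\cdot)$ depend only on $P|_T$, so they are the ones that define $\rho_{P|_T}$.

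Since $\alpha=\gamma_m\le\gamma_{|S|}\Sigma(S)$, every $\alpha$-deletion clone set $X$ is a block. By \eqref{eq:key}, all members of $X$ compare in the same way under $\succ^*$ with any candidate outside $X$. This is (b). Applying \eqref{eq:key} to the pairs inside $S/X$ gives (c), with $x=r_S(X)$.

For (a), fix a maximal sequence of moves for each of the at most $m^2/2$ pairs. A move from a set of size $k$ requires $k\ge3$. It preserves the comparison of the marks on every ballot that is admissible for that set. Since sizes decrease along each sequence, the fraction of ballots that change is at most
\[
\frac{m^2}{2}\sum_{k\ge3}\eta_k\le m^2\eta_3\le\epsilon .
\]
Finally, tight sets are $\epsilon$-deletion clone sets. If these are all trivial, then every ranking is admissible, and the only blocks are $S$ and the singletons. No move is possible, so $\rho_P$ is the identity.
\end{proof}

\section{Weak Independence of Approximate Clones}\label{sec:indep}

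\subsection{Repairing clone-independent rules}

We say that a rule $f'$ is an \emph{$\epsilon$-approximation} of $f$ if, for every profile $P$, we have $f'(P)=f(Q)$ for some profile $Q$ obtained by changing at most $\epsilon n$ ballots of $P$. The two rules then agree on every election whose outcome under $f$ cannot be altered by $\epsilon n$ voters.

\begin{theorem}\label{thm:main}
Let $f$ be a rule on a pool of $m$ candidates.
\begin{enumerate}
\item[(a)] If $f$ is independent of clones and $0<\epsilon<1$, then $f\circ R$ is an $\epsilon$-approximation of $f$ that is weakly independent of $\alpha$-deletion clone sets for $\alpha=\epsilon m^{-5m}$. It agrees with $f$ on all profiles without non-trivial $\epsilon$-deletion clone sets, and it is anonymous (resp.\ resolute) if $f$ is.
\item[(b)] Conversely, suppose that $f$ is neutral and that, for every $\epsilon>0$, it has an $\epsilon$-approximation that is weakly independent of $\alpha$-deletion clone sets for some $\alpha\ge0$. Then $f$ is independent of clones.
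\end{enumerate}
\end{theorem}

\begin{proof}
(a) Let $X$ be an $\alpha$-deletion clone set of $P$, and take $x$ and $T$ from Theorem~\ref{thm:round}(c). The set $X$ is a perfect clone set of $R(P)$, so $x$ can stand for it in $R(P)$ under $f$. Since $R(P)|_T=R(P|_T)$, this says that $x$ can stand for $X$ in $P$ under $f\circ R$. The other claims are immediate from Theorem~\ref{thm:round}.

(b) Let $X$ be a perfect clone set of a profile with $n$ voters. For $\epsilon<1/n$, an $\epsilon$-approximation equals $f$ on all profiles with $n$ voters. So some member of $X$ can stand for $X$ under $f$. Keeping another member gives the same profile up to renaming, so by neutrality every member can.
\end{proof}

Part (a) applies to IRV, to Schulze's rule and to the Zavist--Tideman version of Ranked Pairs. If $f$ is only independent of \emph{pairs} of clones, the same proof gives weak independence for pairs. It also applies to randomized rules: if contracting a perfect clone set preserves the winning probabilities of the other candidates under $f$, then contracting an $\alpha$-deletion clone set to its representative preserves them exactly under $f\circ R$.

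The rounding also provides a tie-breaking order that is compatible with weak independence. This gives a rule that is anonymous and resolute at the same time.

\begin{corollary}\label{cor:rule}
For every pool of $m$ candidates and every $0<\epsilon<1/m$, there is an anonymous, resolute and Pareto efficient rule that
\begin{itemize}
\item is weakly independent of $\alpha$-deletion clone sets, and hence of $\alpha$-swap clones, for $\alpha=\epsilon m^{-5m}$;
\item elects the majority winner, if there is one, when two candidates run;
\item elects $x$ whenever $M_{x,y}>2\epsilon n$ for all $y\ne x$.
\end{itemize}
\end{corollary}

\begin{proof}
Let $\succ_0$ rank the running candidates by their numbers. Elect the Schulze winner of $R(P)$ that is highest in $\rho_P(\succ_0)$. This rule is anonymous and resolute. The last two properties hold because $R$ fixes profiles on two candidates and changes each margin by at most $2\epsilon n$.

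Let $X$ be an $\alpha$-deletion clone set, with $x$ and $T$ as in Theorem~\ref{thm:round}(c). As in Theorem~\ref{thm:main}, contracting $X$ to $x$ maps the Schulze winners of $R(P)$ onto those of $R(P|_T)$. The set $X$ is an interval of $\rho_P(\succ_0)$, and the restriction of this order to $T$ is the tie-breaking order for $P|_T$. So the contraction maps the highest winner to the highest winner, and $x$ can stand for $X$.

Finally, suppose that all voters in $P$ prefer $a$ to $b$. In $R(P)$, we have $M_{a,b}\ge(1-2\epsilon)n$. If $b$ were a Schulze winner, there would be a path of at least this strength from $b$ to $a$. We would obtain a cycle of at most $m$ comparisons, each opposed by at most $\epsilon n$ voters. But every voter opposes some comparison of a cycle, and $m\epsilon<1$.
\end{proof}

\subsection{Limits of the repair}

We cannot take $\epsilon=0$ in the last property of Corollary~\ref{cor:rule}, even if we give up anonymity, resoluteness and Pareto efficiency.

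\begin{theorem}\label{thm:condorcet}
For $m\ge4$, no Condorcet rule is weakly independent of $\beta$-swap clones for any $\beta>0$, nor of $\alpha$-deletion clones for any $\alpha>0$.
\end{theorem}

\begin{proof}
It suffices to treat swap clones. Suppose that $f$ is such a rule, and fix four candidates. The electorate consists of two groups $H_+$ and $H_-$ of $k$ voters each, and three more voters indexed by $\mathbb Z_3$, where $6/(2k+3)\le\beta$. The two groups will always cast opposite ballots. Thus, the three other voters decide all majorities, and any pair that is adjacent on the groups' ballots is a pair of $\beta$-swap clones. We write rankings as words.

A \emph{triangle} is a tuple $t=(x,y,z,w;i,s)$, where $(x,y,z,w)$ is an ordering of the four candidates, $i\in\mathbb Z_3$ and $s\in\{+,-\}$. Its profile $P_t$ on $\{x,y,z\}$ is
\[
H_s:\ xyz\qquad H_{-s}:\ zyx\qquad
\text{voter }i:\ xyz\qquad \text{voter }i+1:\ yzx\qquad \text{voter }i+2:\ zxy.
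\]
Let $W$ be the set of triangles with $x\in f(P_t)$, and let $L$ be the set of the others. Consider the following permutations of the set of triangles:
\begin{align*}
\pi_1(t)&=(w,x,y,z;i+2,s),&
\pi_2(t)&=(y,w,x,z;i+1,-s),&
\pi_3(t)&=(w,y,z,x;i,s).
\end{align*}

Let $t\in L$. Extend $P_t$ to a profile $Q$ in which the three voters place $w$ just above $z$, and $H_s$ votes either $wxyz$ or $xwyz$. In both cases, $\{w,x\}$ and $\{y,z\}$ are approximate clones. Condorcet consistency gives $f(Q_{-x})=\{y\}$ and $f(Q_{-y})=\{w\}$. Neither $x$ nor $w$ wins in $Q_{-x}$ or in $Q_{-w}=P_t$, so the axiom for $\{w,x\}$ gives $f(Q)\subseteq\{y,z\}$. For the pair $\{y,z\}$, removing $y$ would make $w$ win. The axiom must therefore hold for the removal of $z$, and $f(Q_{-z})=\{y\}$. The profile $Q_{-z}$ is $P_{\pi_1(t)}$ in the first case and $P_{\pi_2(t)}$ in the second. Hence
\[
\pi_1(L)\subseteq L\qquad\text{and}\qquad\pi_2(L)\subseteq W.
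\]

Let $t\in W$. Extend $P_t$ to a profile $Q$ in which the three voters place $w$ just above $x$, and $H_s$ votes $xwyz$. Now $f(Q_{-y})=\{z\}$ and $f(Q_{-z})=\{w\}$, so the axiom for $\{y,z\}$ gives $x\notin f(Q)$. For the pair $\{w,y\}$, removing $w$ would make $x$ a winner. So the axiom holds for the removal of $y$, and $f(Q)=\{z\}$. For the pair $\{x,w\}$, the removal of $w$ fails for the same reason, so $f(Q_{-x})=\{z\}$. Since $Q_{-x}=P_{\pi_3(t)}$, we obtain
\[
\pi_3(W)\subseteq L.
\]

These inclusions show that $|L|=|W|$. Consequently, $\pi_1$ preserves $L$ and $W$, while $\pi_3$ exchanges them. The cube of $\pi_1\circ\pi_3$ must then exchange them too. But $\pi_1(\pi_3(t))=(x,w,y,z;i+2,s)$, so this cube is the identity, a contradiction.
\end{proof}

We also show that the tolerance of any rounding has to decrease with the size of the pool.

\begin{proposition}\label{prop:lower}
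Let $m\ge3$ and $0<\epsilon<1/4$. If a rounding satisfies properties (a)--(c) of Theorem~\ref{thm:round} for some $\alpha$, then $\alpha\le4\epsilon/\lfloor(m-1)/2\rfloor$.
\end{proposition}

\begin{proof}
Let $q=\lfloor(m-1)/2\rfloor$. If the bound fails, choose a rational $\delta$ with $4\epsilon/q<\delta\le\min(\alpha,1/q)$. Take a candidate $z$ and $q$ disjoint pairs $\{x_j,y_j\}$ of other candidates. For each $j$, let $\delta n/2$ ballots start with $x_j\succ z\succ y_j$, and let $\delta n/2$ start with $y_j\succ z\succ x_j$. The remaining ballots rank $z$ last. Apart from these prescribed separations, every pair is adjacent on every ballot.

In this profile $P$, no voter ranks $z$ first, so at most $\epsilon n$ do in $R(P)$. Each pair is an $\alpha$-deletion clone set, and stays one when other candidates withdraw. Using (c), remove one member of each pair in turn, and let $P'$ be the result. By (b), none of these removals changes the number of first places of $z$ in the rounded profile. However, $z$ is first on $q\delta n/2>2\epsilon n$ ballots of $P'$, and hence on more than $\epsilon n$ ballots of $R(P')$, a contradiction.
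\end{proof}

\section{Discussion and Further Remarks}

On a finite pool of candidates, every clone-independent rule is arbitrarily close to a rule that is weakly independent of approximate clones for some positive tolerance. The known failures of IRV, Ranked Pairs and Schulze can thus be removed by changing their outcomes only in close elections. For Condorcet rules with at least four candidates, some of these changes must overturn a narrow Condorcet winner.

Our rules depend on the numbering of the candidates. If the numbering is drawn by lot before the election, then all candidates are treated equally in distribution, and each draw gives a weakly independent rule. Note that only the weak axiom is guaranteed after rounding, even for perfect clones. In a close election, replacing a candidate by a perfect clone with another number may move a threshold.

The main remaining question is quantitative. The value $\alpha=\epsilon m^{-5m}$ is far too small for practical use, and we have not tried to optimize it. Is there a rounding with $\alpha=\epsilon/\mathrm{poly}(m)$ that can be computed in polynomial time? Moreover, Proposition~\ref{prop:lower} concerns roundings and not individual rules. It leaves open whether a resolute rule that follows the majority on two candidates can be weakly independent with one $\alpha>0$ for all $m$. It would also be useful to know whether the repair can preserve monotonicity.

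\end{document}
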